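# A Short Proof of Tightness for the Semidefinite Design of Two-Stage Differentially Private Kalman Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monitoring systems that publish estimates based on private signals can gain accuracy by aggregating these signals before adding privacy-preserving noise. For linear Gaussian models with positive definite covariances, Degue and Le Ny showed that the best static aggregation matrix is obtained, under a nondegeneracy condition, by factoring the solution of a semidefinite program. This note derives their result from one matrix inequality, proved by a one-line induction, and from its equality case. Tightness of the relaxation turns out not to require the nondegeneracy condition. One clause of the original statement, that the factor always attains the sensitivity bound of every agent, is false. We give a two-agent counterexample, conditions under which the clause holds, and an explicit optimal matrix that always satisfies it. The argument extends to detectable stationary models whose semidefinite program attains its minimum.

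## I. Introduction

Traffic, energy and public health monitoring all rely on measurements that individuals may not wish to reveal. Differential privacy [4] limits what a published estimate discloses about any one of them, at the price of added noise. Filters with this guarantee were developed in [5], and the design of a stage that shapes the signals before the noise is added is still being studied [6].

Degue and Le Ny [1]–[3] multiply the measurements by a matrix $D$, add Gaussian noise, and run a Kalman filter on the result. Their main theorem [1, Theorem 2] reduces the nonconvex choice of $D$ to a semidefinite program (SDP). Its proof has four parts:

1. An induction reduces the problem to matrices that attain every agent's sensitivity bound.
2. These matrices are described by nonconvex conditions of the form "semidefinite but not definite."
3. A perturbation of the SDP solution, propagated through all the constraints, is used to argue that it meets these conditions.
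4. A second induction repairs the slack Riccati inequalities one at a time.

Here we read the constraints of the SDP through Schur complements, as in [1], and then use a single inequality, (13) below. It compares the SDP solution with the Kalman filter of *any* admissible matrix that is at least as informative, and it retains a remainder term. Dropping the remainder proves tightness. The remainder must then vanish in the directions that affect the cost, which gives the other conclusions. The preliminary reduction, the nonconvex conditions, the perturbation and the repair procedure are no longer needed.

Monotonicity of the Riccati recursion is classical. It is used in [1], and the closest argument to ours is that of Maity, Hartman and Baras [7, Theorem 1], who prove exactness of a sensor design relaxation by a comparison without remainder. See [8] for a related SDP. Filling up unused sensitivity is an idea from the matrix mechanism literature [9], [10], and a variant appears in [1, Lemma 1]. What we add is to apply it to the SDP solution inside the comparison and to use the equality case. No result of these papers is assumed. Theorem numbers and comments on the original proof refer to [1]; we have not examined the text of the journal version [3].

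Section II states the problem. Section III-A gives an example that contradicts one clause of [1, Theorem 2]. Section III-B proves all the other clauses in their original generality, together with a corrected form of that one. Sections III-C and IV, which the main proof does not use, treat the stationary and control problems.

We write $\|\cdot\|_2$ for the largest singular value of a matrix and $\succeq$ for the semidefinite order. We use Schur complements, the fact that inversion reverses the order of positive definite matrices, the matrix inversion lemma

$$
(P^{-1}+H^\top R^{-1}H)^{-1}=P-PH^\top(HPH^\top+R)^{-1}HP,\qquad P,R\succ0, \tag{1}
$$

and the implication

$$
S\succeq0,\quad \operatorname{Tr}(Y^\top SY)=0\quad\Longrightarrow\quad SY=0. \tag{2}
$$

## II. Problem Statement

### A. Model and Privacy Constraint

The measurements $y_{i,t}\in\mathbb R^{p_i}$ of $n$ agents are stacked in $y_t\in\mathbb R^p$ and follow

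$$
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t, \tag{3}
$$

with $u$ known. The vectors $x_0,w_t,v_t$ are independent and Gaussian, with covariances $\bar\Sigma_0\succ0$, $W_t\succ0$ and $V=\operatorname{diag}(V_1,\dots,V_n)\succ0$. The noises have mean zero. The quantity to estimate is $z_t=L_tx_t$, for $0\le t\le T$.

Two measurement signals are adjacent if they differ only for one agent $i$, by at most $\rho_i>0$ in $\ell_2$-norm. A nonzero matrix $D=[D_1\ \cdots\ D_n]$, with $D_i\in\mathbb R^{q\times p_i}$, then has sensitivity

$$
\Delta_2D=\max_{1\le i\le n}\rho_i\|D_i\|_2. \tag{4}
$$

The mechanism forms $s_t=Dy_t+\zeta_t$, where $\zeta$ is independent white Gaussian noise of covariance $(\kappa\Delta_2D)^2I_q$. It publishes $\hat z_t=\mathbb E[z_t\mid s_0,\dots,s_t]$. The constant $\kappa=\kappa_{\delta,\epsilon}$ is chosen as in [5] to ensure $(\epsilon,\delta)$-differential privacy. Only $\kappa>0$ matters below.

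### B. The Design Problem

Rescaling $D$ only rescales $s$, so it suffices to consider *normalized* matrices, those with $\Delta_2D=1$. For any $D$, normalized or not, and for $\Omega\succ0$, put

$$
\Pi_D=D^\top(DVD^\top+\kappa^2I)^{-1}D,\qquad F_t(\Omega)=(A_t\Omega^{-1}A_t^\top+W_t)^{-1}. \tag{5}
$$

The map $F_t$ preserves the order $\succeq$, since it involves two inversions. For normalized $D$, the error covariances of the Kalman filter [11] are given by

$$
\Sigma_0^{-1}=\bar\Sigma_0^{-1}+C_0^\top\Pi C_0,\qquad
\Sigma_{t+1}^{-1}=F_t(\Sigma_t^{-1})+C_{t+1}^\top\Pi C_{t+1}, \tag{6}
$$

with $\Pi=\Pi_D$. The design problem of [1] is to minimize the mean square error

$$
\mathcal E_T(D)=\frac1{T+1}\sum_{t=0}^T\operatorname{Tr}(L_t\Sigma_tL_t^\top) \tag{7}
$$

over all $q$ and all normalized $D\in\mathbb R^{q\times p}$.

## III. Optimal Aggregation for Private Kalman Filtering

### A. A Two-Agent Example

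An optimal matrix need not attain the maximum in (4) for every $i$, even when every agent contributes to $z$. Take two scalar agents with centered states, and

$$
T=0,\qquad \bar\Sigma_0=C_0=V=I_2,\qquad L_0=[3\ \ 1],\qquad \rho_1=\rho_2=1/\kappa .
$$

In this example, subscripts on $x$ and $y$ denote agents.

Let $D$ be normalized, and reveal $y_2$ to the estimator, which cannot increase the error. Then $s$ is equivalent to $D_1y_1+\zeta$. Since $\|D_1\|_2\le\kappa$, this is at best an observation of $y_1$ in noise of variance one. The states $x_1$ and $x_2$ are conditionally independent, with conditional variances at least $2/3$ and exactly $1/2$. Hence $\mathcal E_0(D)\ge9\cdot\frac23+\frac12=\frac{13}2$.

For $D=\kappa\,[1\ \ \tfrac12]$ we have $\operatorname{Var}(s/\kappa)=\operatorname{Cov}(z,s/\kappa)=\frac72$. Thus $\hat z=s/\kappa$ and $\mathcal E_0(D)=10-\frac72=\frac{13}2$. This matrix is optimal, although $\|D_2\|_2=1/(2\rho_2)$. We also record that $L_0\Sigma_0C_0^\top=\operatorname{Cov}(z-\hat z,x)=[2\ \ \tfrac12]$.

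### B. Tightness of the Semidefinite Program

Let $\Xi_t=W_t^{-1}$ and $\alpha_i=\kappa\rho_i$. Let $E_i$ be the $i$th block column of $I_p$, so that $D_i=DE_i$. The SDP of [1], in the variables $\Pi\succeq0$, $X_t\succeq0$ and $\Omega_t\succ0$, is

$$
\min\ \frac1{T+1}\sum_{t=0}^T\operatorname{Tr}X_t\qquad\text{subject to} \tag{8a}
$$

$$
\begin{bmatrix}X_t&L_t\\L_t^\top&\Omega_t\end{bmatrix}\succeq0,\qquad 0\le t\le T, \tag{8b}
$$

$$
\Omega_0=\bar\Sigma_0^{-1}+C_0^\top\Pi C_0, \tag{8c}
$$

$$
\begin{bmatrix}C_{t+1}^\top\Pi C_{t+1}-\Omega_{t+1}+\Xi_t&\Xi_tA_t\\A_t^\top\Xi_t&\Omega_t+A_t^\top\Xi_tA_t\end{bmatrix}\succeq0,\qquad 0\le t<T, \tag{8d}
$$

$$
\begin{bmatrix}\alpha_i^{-2}I+V_i^{-1}&E_i^\top\\E_i&V-V\Pi V\end{bmatrix}\succeq0,\qquad 1\le i\le n. \tag{8e}
$$

We call $D$ a *factor* of $\Pi$ if

$$
D^\top D=\kappa^2\left[(V-V\Pi V)^{-1}-V^{-1}\right]. \tag{9}
$$

By (1), every $D$ satisfies

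$$
V-V\Pi_DV=(V^{-1}+\kappa^{-2}D^\top D)^{-1}. \tag{10}
$$

So $D$ is a factor of $\Pi$ exactly when $\Pi=\Pi_D$, and $\Pi_D$ increases with $D^\top D$.

**Lemma 1.** *Constraints (8b) and (8d) are respectively equivalent to*

$$
X_t\succeq L_t\Omega_t^{-1}L_t^\top,\qquad \Omega_{t+1}\preceq F_t(\Omega_t)+C_{t+1}^\top\Pi C_{t+1}. \tag{11}
$$

*Every $\Pi\succeq0$ satisfying (8e) has a factor, and $\Pi_D$ satisfies (8e) if and only if $\Delta_2D\le1$.*

*Proof.* For (11), take Schur complements and note that, by (1),

$$
F_t(\Omega)=\Xi_t-\Xi_tA_t(\Omega+A_t^\top\Xi_tA_t)^{-1}A_t^\top\Xi_t .
$$

Next, let $\Pi\succeq0$ satisfy (8e), and put $S=V-V\Pi V\succeq0$. If $S\xi=0$, then (2), applied to (8e) and the vector $(0,\xi)$, gives $E_i^\top\xi=0$ for all $i$, so $\xi=0$. Thus $0\prec S\preceq V$. The right side of (9) is therefore defined and positive semidefinite, and a factor exists.

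Finally, for $\Pi=\Pi_D$, (10) shows that the Schur complement of the lower right block of (8e) is $\kappa^{-2}(\rho_i^{-2}I-D_i^\top D_i)$. ∎

Given $D^*$ with $\Delta_2D^*\le1$, define its *completion* $\widetilde D$ by

$$
\Lambda_i=\rho_i^{-2}I-D_i^{*\top}D_i^*\succeq0,\qquad
\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_n),\qquad
\widetilde D=\begin{bmatrix}D^*\\ \Lambda^{1/2}\end{bmatrix}. \tag{12}
$$

Then $\widetilde D^\top\widetilde D=D^{*\top}D^*+\Lambda$ and $\widetilde D_i^\top\widetilde D_i=\rho_i^{-2}I$. In particular, $\widetilde D$ is normalized.

**Theorem 1.** *Let $\Pi^*,\{X_t^*,\Omega_t^*\}$ be an optimal solution of (8), with cost $\mathcal V^*$, and let $D^*$ be any factor of $\Pi^*$.*

*(a) The relaxation is tight: the minimum of (7) is $\mathcal V^*$. It is attained by $\widetilde D$, which satisfies $\|\widetilde D_i\|_2=1/\rho_i$ for all $i$ and is itself a factor of an optimal solution of (8).*

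*(b) Suppose that $L_t(\Omega_t^*)^{-1}C_t^\top\ne0$ for some $t$. Then $\Delta_2D^*=1$, the matrix $D^*$ minimizes (7), and its error covariances are given by (6) with $\Pi=\Pi^*$.*

*(c) Put $G_t=(I-V\Pi^*)C_t(\Omega_t^*)^{-1}L_t^\top$. Then $\|D_i^*\|_2=1/\rho_i$ for each $i$ such that $E_i^\top G_t\ne0$ for some $t$. This equality holds for all $i$ if $\Pi^*$ is maximal for $\succeq$ among optimal solutions, for instance if it is unique or has the largest trace.*

*Remark 1.* Under the hypothesis of (b), [1, Theorem 2] asserts tightness, the conclusions of (b), and $\|D_i^*\|_2=1/\rho_i$ for all $i$. This last clause fails for general optimal solutions (Remark 2). Parts (a) and (c) replace it.

*Proof.* **Lower bound.** Let $D$ be normalized, with covariances $\Sigma_t$. By (6) and Lemma 1, the point $\Pi_D,\{L_t\Sigma_tL_t^\top,\Sigma_t^{-1}\}$ is feasible for (8) and has cost $\mathcal E_T(D)$. Hence $\mathcal V^*\le\mathcal E_T(D)$.

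**Comparison.** Suppose in addition that $\Pi_D\succeq\Pi^*$. Then, for all $t$,

$$
\boxed{\ \Sigma_t^{-1}-\Omega_t^*\ \succeq\ C_t^\top(\Pi_D-\Pi^*)C_t\ \succeq\ 0.\ } \tag{13}
$$

For $t=0$ this follows from (6) and (8c). If it holds at time $t$, then (6), (11) and the monotonicity of $F_t$ give

$$
\Sigma_{t+1}^{-1}-\Omega_{t+1}^*-C_{t+1}^\top(\Pi_D-\Pi^*)C_{t+1}\ \succeq\ F_t(\Sigma_t^{-1})-F_t(\Omega_t^*)\ \succeq\ 0 .
$$

By (13), $\Sigma_t\preceq(\Omega_t^*)^{-1}$, so

$$
\mathcal E_T(D)\ \le\ \frac1{T+1}\sum_{t=0}^T\operatorname{Tr}\!\left(L_t(\Omega_t^*)^{-1}L_t^\top\right)\ \le\ \mathcal V^*. \tag{14}
$$

The lower bound forces equality throughout. Thus *every normalized $D$ with $\Pi_D\succeq\Pi^*$ is optimal*, and so is its associated point of (8). Taking $D=\widetilde D$ proves (a).

**Equality case.** Keep $D=\widetilde D$, fix $t$, and put $Y=(\Omega_t^*)^{-1}L_t^\top$. Equality in (14), with (2) applied to $(\Omega_t^*)^{-1}-\Sigma_t\succeq0$, gives $Y=\Sigma_tL_t^\top$. Hence $(\Sigma_t^{-1}-\Omega_t^*)Y=0$. By (13) and (2), it follows that $(\Pi_{\widetilde D}-\Pi^*)C_tY=0$.

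Consequently $G_t=(I-V\Pi_D)C_tY$ for both $D=D^*$ and $D=\widetilde D$. By (10), both matrices satisfy

$$
(V^{-1}+\kappa^{-2}D^\top D)\,G_t=V^{-1}C_tY .
$$

Subtracting the two equations gives $\Lambda G_t=0$, that is,

$$
\Lambda_i\,E_i^\top G_t=0\qquad\text{for all } i \text{ and } t. \tag{15}
$$

If $E_i^\top G_t\ne0$, then $\Lambda_i$ is singular, which means $\|D_i^*\|_2=1/\rho_i$. If $\Pi^*$ is maximal, then $\Pi_{\widetilde D}=\Pi^*$ by (a), so $\Lambda=0$ by (10). This proves (c).

Finally, $I-V\Pi^*$ is invertible by (10). The hypothesis of (b) therefore says that $E_i^\top G_t\ne0$ for some $i$ and $t$. By (c) and Lemma 1, $D^*$ is normalized. Since $\Pi_{D^*}=\Pi^*$, both (6) and the comparison step apply to $D^*$, which proves (b). ∎

*Remark 2.* The derivation of (14) uses only the feasibility of the starred point. So every feasible point of (8) costs at least as much as some normalized matrix, and every minimizer of (7) yields an optimal solution of (8). Minimizers exist, because (7) depends continuously on $D^\top D$, which ranges over a compact set.

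In particular, the example of Section III-A yields an optimal solution of (8) with $L_0(\Omega_0^*)^{-1}C_0^\top=[2\ \ \tfrac12]\ne0$. All its factors have $\|D_2^*\|_2=1/(2\rho_2)$, which disproves the clause discussed in Remark 1. Here $G_0=[1\ \ 0]^\top$, in agreement with (15). The gap in [1] lies in the perturbation $\Pi^*+\eta I$ with $\eta>0$. It is feasible only when *all* $n$ constraints (8e) are strict, so that argument shows only that at least one of them is active.

### C. The Stationary Case

Let the model and $L$ be time-invariant, and put $\mathcal E_\infty(D)=\liminf_{T\to\infty}\mathcal E_T(D)$. The stationary SDP minimizes $\operatorname{Tr}X$ subject to (8b), (8d) and (8e), with the time indices removed. The next result contains [1, Theorem 3], whose proof is omitted there.

We use the standard convergence theorem for the Riccati recursion [11, Ch. 4]: if $W\succ0$, $\Pi\succeq0$ and $(A,\Pi C)$ is detectable, then the recursion in (6) converges, from every $\Sigma_0\succ0$, to the same fixed point $\Sigma_\infty\succ0$.

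**Theorem 2.** *Suppose that $(A,C)$ is detectable and that the stationary SDP has an optimal solution $\Pi^*,X^*,\Omega^*$, with $\Omega^*\succ0$. Then Theorem 1 holds with the time indices of the SDP removed and $\mathcal E_\infty$ in place of $\mathcal E_T$. For $\widetilde D$, and for $D^*$ under the hypothesis of (b), the lower limit is a limit.*

*Proof.* **Lower bound.** Let $D$ be normalized and $0<\theta<1$. With $D_{\rm in}=\operatorname{diag}(I_{p_i}/\rho_i)$, the matrix $\Pi'=\theta\Pi_D+(1-\theta)\Pi_{D_{\rm in}}$ is positive definite and satisfies (8e) by convexity. The covariances $\Sigma'_t$ given by (6) for $\Pi'$ therefore converge, and their limit gives a feasible point. Since $F(\theta\Omega)\succeq\theta F(\Omega)$, induction gives $(\Sigma'_t)^{-1}\succeq\theta\Sigma_t^{-1}$. Hence $\mathcal V^*\le\operatorname{Tr}(L\Sigma'_\infty L^\top)\le\mathcal E_\infty(D)/\theta$. Now let $\theta\to1$.

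**Comparison.** Suppose also that $\Pi_D\succeq\Pi^*$. We first show that $(A,\Pi_DC)$ is detectable. Let $A\xi=\mu\xi$, with $\xi$ complex, $|\mu|\ge1$ and $\Pi_DC\xi=0$. Then $\Pi^*C\xi=0$, and the Hermitian form of (8d) at $(A\xi,-\xi)$ equals $(1-|\mu|^2)\,\bar\xi^\top\Omega^*\xi\le0$. This vector thus lies in the kernel of the matrix in (8d). The second block row gives $\Omega^*\xi=0$, so $\xi=0$.

The covariances of $D$ therefore converge, and their limit can be computed by starting the recursion at $\Sigma_0^{-1}=\Omega^*$. The induction step for (13) gives that inequality for all $t\ge1$, and hence for $\Sigma_\infty$. The point $\Pi_D,L\Sigma_\infty L^\top,\Sigma_\infty^{-1}$ is feasible with cost $\mathcal E_\infty(D)$. From (14) onward, the proof of Theorem 1 applies with $\Sigma_\infty$ in place of $\Sigma_t$. ∎

## IV. Consequence for Private LQG Control

Suppose now that $u_t$ is chosen as a function of $s_0,\dots,s_t$ to minimize

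$$
\frac1{T+1}\,\mathbb E\Big[x_T^\top Q_Tx_T+\sum_{t<T}(x_t^\top Q_tx_t+u_t^\top R_tu_t)\Big],\qquad Q_t\succeq0,\quad R_t\succ0 .
$$

Set $P_T=Q_T$ and

$$
N_t=A_t^\top P_{t+1}B_t(R_t+B_t^\top P_{t+1}B_t)^{-1}B_t^\top P_{t+1}A_t,\qquad P_t=Q_t+A_t^\top P_{t+1}A_t-N_t .
$$

By the separation principle [12, Ch. 8], the optimal cost for a given $D$ is $\frac1{T+1}\sum_{t<T}\operatorname{Tr}(N_t\Sigma_t)$ plus a constant independent of $D$. As observed in [1], the variable part is (7) with $L_t=N_t^{1/2}$ and $L_T=0$. Theorem 1 therefore gives [1, Proposition 1]. It also shows that the completion $\widetilde D$ is optimal for this control problem without the nondegeneracy condition.

## V. Conclusion

Inequality (13) shows that the SDP for the two-stage private Kalman filter is tight. Its equality case shows that, under the nondegeneracy condition of [1], any factor of an optimal solution is normalized and optimal. Such a factor may leave some sensitivity bounds unattained, contrary to the original statement. Appending the rows in (12) always gives an optimal matrix that attains all of them.
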